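# Sharp Lower Bounds for Scalar Monotone Hypergradient Descent under Self-Bounded Smoothness, from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Bao showed that monotone hypergradient descent with a scalar stepsize (monotone OSGM-H) converges at rate $o(1/K)$ on $L$-smooth convex functions whose Hessian vanishes at the optimum. They asked which exponent follows from the condition $\|\nabla^2 f\|\le C(f-f^\star)^p$. We show that the answer is $q(p)=\min\{1/(1-p),\,2\}$, and that neither tuning nor random initialization improves it.

For every $p\in[0,1)$ and every positive sequence $\omega_K\to0$, we construct one such function on $\mathbb R^2$ on which the optimality gap is not $O(\omega_KK^{-q(p)})$. The same function works for every constant learning rate $0<\eta<1/L$ and almost every pair of initial point and positive initial stepsize. A matching $o(K^{-q(p)})$ upper bound holds in every dimension when the optimal set is bounded. The case $p=0$ shows that the rate $o(1/K)$ cannot be improved at all.

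The main step is a global result on the dynamics. On a class of narrow planar valleys, from almost every initialization, the learned stepsize times the largest Hessian eigenvalue converges to $2$.

## 1 Introduction

### 1.1 Problem Background

Hypergradient descent adjusts its stepsize by comparing the gradient at a trial point with the current gradient. The stepsize grows when their inner product is positive and shrinks when it is negative. Monotone OSGM-H adds a null step, which discards any trial point that increases the objective.

Yu and Bao [1] study this method on *self-bounded* functions, whose curvature tends to zero at the optimum. They show that the learned stepsizes are unbounded and that the optimality gap is $o(1/K)$. Their experiments show much faster convergence than this guarantee suggests.

There is a plausible reason to expect more. In a flat region the stepsize grows linearly with the iteration count, which suggests a rate near $1/K^2$. It can also rise far above the stability limit of gradient descent before a step is rejected. A single slow trajectory would not rule out such gains in typical runs, since that trajectory might be unstable or depend on the tuning. We therefore ask:

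> *Is there one self-bounded function on which monotone OSGM-H attains its worst-case rate for every admissible learning rate and almost every initialization?*

### 1.2 Previous work

Hypergradient descent goes back to [2, 3]. Chu, Gao, Ye and Udell analyzed it through online learning [4, 5, 6]. They proved the $O(1/K)$ rate with null steps and studied the instability that occurs without them. The closest work is [1], which proves the $o(1/K)$ rate and poses the problem of finding the map $p\mapsto q$. These rates are upper bounds, and we know of no published lower bound that matches them. Fox et al. [7] study other stepsize rules under smoothness on level sets.

Gradient descent with stepsize $1/L$ already has rate $o(1/K)$ on smooth convex functions with a minimizer [8]. Siegel and Wojtowytsch [9, Example 2.9] show that the corresponding rate for gradient flow is optimal, even on the real line. We borrow their idea of placing summable bumps at sparse scales. A flat profile alone does not suffice here, because it does not stop a learned stepsize from growing. Recent lower bounds for gradient descent with long steps [10, 11, 12] concern predetermined schedules and do not apply to OSGM-H.

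The regime in which stepsize times sharpness stays near $2$ is called the *edge of stability* [13]. Damian, Nichani and Lee [14] explain it through feedback between sharpness and oscillation amplitude. Roulet et al. [15] extend this model to stepsize tuners and examine hypergradient descent experimentally. Our reduction to two variables is in the same spirit. Here the feedback acts through the stepsize, and we analyze the exact algorithm without assuming that it starts near the edge.

### 1.3 Contributions

All results concern the scalar method with a constant learning rate $0<\eta<1/L$ and a positive initial stepsize.

- **Convergence to the edge of stability.** On the narrow valleys of Definition 2, we prove that $\alpha_k\|\nabla^2f(z_k)\|\to2$ from almost every initialization (Theorem 2).
- **Optimal lower bounds.** For each $p\in[0,1)$, any prescribed improvement of $o(K^{-q(p)})$ fails on a single planar function, for every such $\eta$ and almost every initialization (Theorem 3). Theorem 1 gives the matching upper bound for bounded optimal sets.
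- **Explicit examples.** On one explicit self-bounded function, almost every run has gap $\Theta(1/(K\log^5K))$. We also give an explicit example for each $p\in(0,1)$ (Corollary 1).

## 2 Limits of Monotone OSGM-H under Self-Boundedness

We first state the upper bound, then describe the dynamics on valleys, and finally derive the lower bound. The proofs are in Appendix A.

### 2.1 Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm or the operator norm. The iterates are $z_k$, with gradients $g_k=\nabla f(z_k)$ and gaps $\delta_k=f(z_k)-f^\star$. In the plane, $z_k=(x_k,y_k)$. We put $L=\sup_z\|\nabla^2f(z)\|$, $[u]_+=\max\{u,0\}$ and $\log^+u=[\log u]_+$. Unless stated otherwise, implied constants and the meaning of "large $k$" may depend on $f$ and on the run.

### 2.2 Monotone OSGM-H Algorithm

The feedback at iteration $k$ and its negative derivative are

$$h_k(\alpha)=\frac{f(z_k-\alpha g_k)-f(z_k)}{\|g_k\|^2},\qquad H_k=-h_k'(\alpha_k)=\frac{\langle\nabla f(z_k^+),g_k\rangle}{\|g_k\|^2},$$

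where $z_k^+=z_k-\alpha_kg_k$ is the trial point. The algorithm of [1] is

$$\alpha_{k+1}=\alpha_k+\eta H_k,\qquad z_{k+1}=\begin{cases}z_k^+&\text{if }f(z_k^+)\le f(z_k)\quad\text{(accepted step)},\\ z_k&\text{otherwise}\quad\text{(null step)}.\end{cases}\tag{1}$$

A *run* is a sequence generated by (1) with $0<\eta<1/L$ and $\alpha_1>0$. This is the range of $\eta$ analyzed in [1]. A run that reaches a minimizer stays there. "Almost every initialization" refers to Lebesgue measure on the pairs $(z_1,\alpha_1)$, and the exceptional set may depend on $\eta$.

### 2.3 Mathematical Background

**Definition 1 (Degree of self-boundedness).** For $p\in[0,1)$, let $\mathcal S_p$ be the class of convex $C^2$ functions on $\mathbb R^n$, for any $n$, that have $L<\infty$ and a nonempty bounded optimal set, and that satisfy

$$\|\nabla^2f(z)\|\to0\ \text{ as }f(z)\to f^\star,\qquad \|\nabla^2f(z)\|\le C\,(f(z)-f^\star)^p\ \text{ for some }C.\tag{2}$$

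Set $q(p)=\min\{1/(1-p),2\}$.

For $p=0$ the second condition only repeats $L<\infty$, so $\mathcal S_0$ expresses plain self-boundedness. Exponents $p\ge1$ need not be considered. In that case Grönwall's inequality, applied along rays from a minimizer, forces $f$ to be constant.

**Definition 2 (Valleys).** A *valley* is a function on $\mathbb R^2$ of the form

$$f=\phi\circ F,\qquad F(x,y)=\psi(x)+\tfrac12y^2,\qquad \phi(t)=\int_0^t\lambda(s)\,ds,$$

with the following properties.

- **(V1)** The function $\psi\in C^2(\mathbb R)$ is even, with $\psi(0)=0$ and $0\le\psi''\le1$. It is positive and real-analytic on $(0,\infty)$.
- **(V2)** Define $\chi$ on $(0,\infty)$ by $\chi(\psi(x))=\psi'(x)^2/\psi(x)$. There are $\theta,\bar t>0$ such that $\theta\le t\chi'(t)/\chi(t)\le3$ on $(0,\bar t\,]$.
- **(V3)** The function $\lambda$ is bounded and continuous on $[0,\infty)$, with $\lambda(0)=0$. On $(0,\infty)$ it is positive and real-analytic, and $0\le t\lambda'(t)\le\kappa\lambda(t)$ for some $\kappa\ge1$.

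The valley is *narrow* if $\chi(t)/\lambda(t)\to0$ as $t\downarrow0$.

The function $\lambda$ measures the curvature of $f$ across the valley, and $\chi$ measures the curvature of $F$ along its floor $y=0$. By (V2), $\chi$ is increasing on $(0,\bar t\,]$ and $\chi(t)\to0$ as $t\downarrow0$.

### 2.4 Convergence Analysis

We measure progress by $d_k=(\delta_k-\delta_{k+1})/\|g_k\|^2=[-h_k(\alpha_k)]_+$. The first lemma shows that the stepsize can grow only when progress is made.

**Lemma 1 (Stepsize growth).** *Consider a run on $f\in\mathcal S_0$ with $g_k\ne0$. The map $\alpha\mapsto\alpha-\eta h_k'(\alpha)$ is increasing, and $\eta\le\alpha_{k+1}\le\alpha_k+\eta$. If $H_k>0$, the step is accepted. For $k\ge2$,*
$$\alpha_{k+1}^2-\alpha_k^2\le3\eta d_k.$$

Combining this with the hypergradient reduction of [4, 5] gives the rate that our examples will match.

**Theorem 1 (Upper bound).** *Every run on a function in $\mathcal S_p$ satisfies $\delta_K=o(K^{-q(p)})$.*

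We now turn to valleys.

**Lemma 2 (Geometry of valleys).** *Every valley belongs to $\mathcal S_0$ and has the origin as its only minimizer. Away from the origin,*
$$\psi'(x)^2\le F\chi(F)\le\|\nabla F\|^2\le2F,\tag{3}$$
$$\lambda(F)\le\|\nabla^2f\|\le\lambda(F)\Big(1+\kappa\frac{\|\nabla F\|^2}{F}\Big)\le(1+2\kappa)\lambda(F).\tag{4}$$

Call a run on a valley *generic* if $x_ky_k\ne0$ for all $k$.

**Lemma 3 (Almost every run is generic).** *For every valley and every $\eta\in(0,1/L)$, almost every initialization produces a generic run.*

Along a generic run, write

$$F_k=F(z_k),\quad t_k=\psi(x_k),\quad s_k=\psi'(x_k),\quad\lambda_k=\lambda(F_k),\quad\chi_k=\chi(F_k),$$
$$a_k=\alpha_k\lambda_k,\qquad\varepsilon_k=\eta\lambda_k,\qquad r_k=y_k^2/s_k^2.$$

Thus $a_k$ is the normalized stepsize, $\varepsilon_k$ is the normalized learning rate, and $r_k$ compares the two components of the gradient. The trial point is

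$$z_k^+=\big(x_k-a_ks_k,\ (1-a_k)y_k\big).$$

By Theorem 1, $F_k\downarrow0$, and hence $\varepsilon_k\downarrow0$. So self-boundedness makes every fixed learning rate asymptotically small. This is why one function can serve for all $\eta$.

**Lemma 4 (Progress along the floor).** *A generic run on a valley satisfies $a_k^2\chi_k=O(\lambda_k)$. Every accepted step with $k$ large satisfies*
$$\frac\theta2\,a_k\le\frac1{\chi(t_{k+1})}-\frac1{\chi(t_k)}\le4a_k.\tag{5}$$

It remains to control $a_k$. Put $\tau_k=\psi'(x_k-a_ks_k)/s_k$ and $\ell_k=\lambda(F(z_k^+))/\lambda_k$. Then $\ell_k\le1$ on accepted steps and $\ell_k\ge1$ on null steps. Substituting in (1) gives

$$H_k=\ell_k\,\frac{\tau_k-(a_k-1)r_k}{1+r_k},\qquad a_{k+1}=\min\{\ell_k,1\}\,(a_k+\varepsilon_kH_k).\tag{6}$$

Moreover, $r_{k+1}=(a_k-1)^2r_k/\tau_k^2$ on accepted steps and $r_{k+1}=r_k$ on null steps.

**Lemma 5 (One-step rules).** *Fix a generic run on a narrow valley and $\gamma\in(0,1/4]$. Then $\sum_k\varepsilon_k=\infty$, and the following hold for all large $k$.*

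- **(a)** *We have $a_{k+1}\le a_k+\varepsilon_k$, and $a_{k+1}>a_k$ only if $H_k>0$.*
- **(b)** *If $a_k\le2$, the step is accepted. If $a_k\le2-\gamma$, then $r_{k+1}\le(1-\gamma a_k/2)\,r_k$.*
- **(c)** *If $a_k\ge2$, then $a_{k+1}\ge2-2\varepsilon_k$, $|y_{k+1}|\ge|y_k|$ and $r_{k+1}\ge r_k$.*
- **(d)** *If $r_k\le1/4$, then $a_{k+1}\ge\min\{a_k,2\}+\varepsilon_k/2$.*
- **(e)** *If $r_k\ge4$ and $a_k\ge3/2$, then $a_{k+1}\le a_k-\varepsilon_k/5$.*
- **(f)** *If the step is accepted, then $(a_k-2)r_k\le2$ and $r_{k+1}\le(r_k+2a_k)/\tau_k^2$.*

These rules describe an oscillation around $(a,r)=(2,1)$. The difficulty is that a step with $a_k$ very close to $1$ almost annihilates $y_k$. The stepsize can then grow for an arbitrarily long time. We show that such steps occur only finitely often. Rule (f), which comes from the null step, limits how large $r_k$ can become. This limits the next fall of $a_k$, which in turn limits its next rise.

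**Theorem 2 (Convergence to the edge of stability).** *Every generic run on a narrow valley satisfies*
$$\lim_{k\to\infty}a_k=\lim_{k\to\infty}\alpha_k\|\nabla^2f(z_k)\|=2,$$
*and, for all large $K$,*
$$\frac1{9K}\le\chi(F_K)\le\frac7{\theta K}.\tag{7}$$
*On a valley with $\chi(t)/\lambda(t)\to\infty$ as $t\downarrow0$, every generic run instead satisfies $\alpha_k\|\nabla^2f(z_k)\|\to0$.*

The last statement shows that the ratio $\chi/\lambda$ locates the transition. The constants in (7) depend on neither $\eta$ nor the initialization.

**Convergence rate.** Consider a generic run on a valley in $\mathcal S_p$, and assume that the valley is narrow if $p<1/2$.

- If $p<1/2$, Theorem 2 gives $\sum_{k<K}a_k=O(K)$.
- If $p\ge1/2$, then (2), (4) and Theorem 1 give $\lambda_k=O(k^{-2p})$. Since $\alpha_k=O(k)$, we get $\sum_{k<K}a_k=O(K^{2-2p})$.

In both cases, summing (5) gives a constant $c>0$ such that, for large $K$,

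$$\chi(t_K)\ge cK^{-\nu},\qquad\nu:=\min\{1,2-2p\}=(1-p)\,q(p).\tag{8}$$

Since $\delta_K\ge\phi(t_K)$, a suitable choice of $\psi$ and $\lambda$ yields the main lower bound.

**Theorem 3 (Optimality from almost every initialization).** *Let $p\in[0,1)$ and let $\omega_K>0$ tend to zero. There is a function $f\in\mathcal S_p$ on $\mathbb R^2$ such that, for every $\eta\in(0,1/L)$ and almost every $(z_1,\alpha_1)\in\mathbb R^2\times(0,\infty)$,*
$$\limsup_{K\to\infty}\frac{K^{q(p)}\,\big(f(z_K)-f^\star\big)}{\omega_K}=\infty.$$

"Almost every" cannot be replaced by "every" for any $f\in\mathcal S_0$. Fix a minimizer $z^\star$, and let $z_1$ be a point of $\{f\le f^\star+1\}$ farthest from it. Then $\nabla f(z_1)$ is a positive multiple of $z_1-z^\star$, so a suitable $\alpha_1$ solves the problem in one step.

## 3 Examples & Explicit Rates

Theorem 3 bounds the gap along a subsequence. At the cost of logarithmic factors, explicit functions give bounds at all large iterations. For $p\in[0,1)$, define

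$$f_p(x,y)=\int_0^{\frac12\left(x^2e^{-1/|x|}+y^2\right)}\lambda(s)\,ds,\qquad
\lambda(s)=\begin{cases}1/\log(e+1/s),&p=0,\\[2pt] \big(s/(1+s)\big)^{p/(1-p)},&0<p<1,\end{cases}$$

where the formulas are extended by continuity at $x=0$ and $s=0$.

**Corollary 1 (Explicit rates).** *The function $f_p$ belongs to $\mathcal S_p$ and has minimum value $0$. For every $\eta\in(0,1/L)$ and almost every initialization, it satisfies the following bounds as $K\to\infty$.*

| Degree | Gap $f_p(z_K)$ |
|---|---|
| $p=0$ | $\Theta\big(K^{-1}(\log K)^{-5}\big)$ |
| $0<p<1/2$ | $\Theta\big(K^{-1/(1-p)}(\log K)^{-4/(1-p)}\big)$ |
| $1/2\le p<1$ | $\Omega\big(K^{-2}(\log K)^{-4/(1-p)}\big)$ and $o(K^{-2})$ |

*In the first two rows the constants depend only on $p$, although the iteration from which the bounds hold depends on the run.*

The two branches of $q(p)$ have different causes. For $p<1/2$, the curvature across the valley holds the stepsize at the edge of stability. For $p\ge1/2$, the obstruction is that the stepsize grows by at most $\eta$ per iteration.

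## 4 Future Work

Our lower bounds do not cover varying learning rates, multiplicative updates, momentum or matrix stepsizes. A multiplicative update removes the bound $\alpha_k=O(k)$, so its exponent could remain $1/(1-p)$ beyond $p=1/2$.

The proof of Theorem 2 uses the fact that there is only one curvature across the valley. With several distinct curvatures, $r_k$ becomes a vector. We do not know whether convergence to the edge of stability persists in that setting.

## 5 Conclusion

For scalar monotone OSGM-H with constant $\eta<1/L$, the best rate valid for every function in $\mathcal S_p$ is $o(K^{-\min\{1/(1-p),2\}})$. This determines the map $p\mapsto q$ sought in [1] and shows that the $o(1/K)$ rate proved there is optimal. The obstruction already occurs in the plane, and it affects every admissible learning rate and almost every initialization.

# Appendix

## A Proof of results in Section 2

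### A.1 Proof of Lemma 1

We have $h_k(0)=0$, $h_k'(0)=-1$ and $0\le h_k''\le L$. Since $\eta L<1$, the map $\alpha\mapsto\alpha-\eta h_k'(\alpha)$ is increasing. It sends $0$ to $\eta$, so $\alpha_{k+1}\ge\eta$ by induction. Also $H_k\le-h_k'(0)=1$.

Convexity gives $-h_k(\alpha_k)\ge\alpha_kH_k$. If $H_k>0$, the step is therefore accepted, and for $k\ge2$,
$$\alpha_{k+1}^2-\alpha_k^2=\eta H_k(2\alpha_k+\eta H_k)\le3\eta\alpha_kH_k\le3\eta d_k.$$
If $H_k\le0$, the left side is nonpositive. ∎

### A.2 Proof of Theorem 1

We may assume that the run never reaches a minimizer. The sublevel sets of $f$ are compact, because $f$ is convex with a nonempty bounded optimal set. Put
$$\Lambda_k=\max\{\|\nabla^2f(z)\|:f(z)\le f(z_k)\}\in(0,L],\qquad D_K=\sum_{k=2}^{K-1}d_k.$$

**Step 1: Bound the stepsize from below.** Up to the first positive zero of $h_k'$, the point $z_k-\alpha g_k$ stays in the sublevel set of $z_k$. Hence $h_k''\le\Lambda_k$ there, and that zero is at least $1/\Lambda_k$ (compare [7, Proposition 7]). Consequently,
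$$h_k'(\alpha)\le-1+\Lambda_k\alpha,\qquad h_k(\alpha)\le-\alpha/2\qquad(0\le\alpha\le1/\Lambda_k).\tag{9}$$
For $k\ge m$, the monotonicity in Lemma 1 now gives $\alpha_{k+1}\ge\min\{\alpha_k,1/(2\Lambda_m)\}+\eta/2$. It follows that
$$\hat\alpha_k:=\min\{\alpha_k,1/\Lambda_k\}\ge\tfrac12\min\{\eta m,1/\Lambda_m\}\qquad(k\ge2m).$$

**Step 2: Convert stepsizes into progress.** We claim that, for $k\ge2$,
$$\alpha_{k+1}^2-\alpha_k^2\le\eta\,(4d_k-\hat\alpha_k/4).\tag{10}$$
If $d_k\ge\hat\alpha_k/4$, this follows from Lemma 1. Otherwise, (9) and convexity give
$$-\hat\alpha_k/2\ge h_k(\hat\alpha_k)\ge-d_k+H_k(\alpha_k-\hat\alpha_k).$$
Thus $H_k(\alpha_k-\hat\alpha_k)\le-\hat\alpha_k/4$, and in particular $H_k<0$. The left side of (10) equals $\eta H_k(\alpha_k+\alpha_{k+1})$, so it is at most $-\eta\hat\alpha_k/4$. This proves (10).

Summing over $2\le k<3m$ yields
$$D_{3m}\ge\frac m{32}\min\{\eta m,1/\Lambda_m\}-\frac{\alpha_2^2}{4\eta}.\tag{11}$$
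In particular, $D_K\to\infty$.

**Step 3: Apply the reduction.** Let $\rho_k$ be the distance from $z_k$ to the optimal set. As in [4, 5], the inequality $\delta_k\le\rho_k\|g_k\|$ gives
$$\frac1{\delta_{k+1}}-\frac1{\delta_k}\ge\frac{d_k}{\rho_k^2}.$$
The $\rho_k$ are bounded, so $\delta_k\to0$. Compactness then gives $\rho_k\to0$, and summing again gives $\delta_KD_K\to0$.

**Step 4: Solve the recursion.** For large $m$ we have $\Lambda_m\le C\delta_m^p\le CD_m^{-p}$. By (11), $D_{3m}$ is then at least a positive constant times $\min\{m^2,mD_m^p\}$.

Write $q=q(p)$ and $E_m=D_m/m^q$. Since $q\le2$ and $q\le1+pq$, there is $c\in(0,1]$ such that $E_{3m}\ge c\min\{1,E_m^p\}$ for large $m$. Any positive lower bound on $E_m$ that is at most $c^{1/(1-p)}$ therefore passes to $E_{3m}$. As $D_K$ is nondecreasing, we obtain $D_K=\Omega(K^q)$. Step 3 now gives $\delta_K=o(K^{-q})$. ∎

### A.3 Proof of Lemma 2

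At $t=\psi(x)$ we have $t\chi(t)=\psi'(x)^2$ and $(t\chi(t))'=2\psi''(x)\in[0,2]$. Integrating from $\psi(x)$ to $F$ gives
$$\psi'(x)^2\le F\chi(F)\le\psi'(x)^2+y^2=\|\nabla F\|^2.$$
Integrating from $0$ to $\psi(x)$ gives $\psi'(x)^2\le2\psi(x)$, which completes (3).

Away from the origin,
$$\nabla^2f=\lambda(F)\,\mathrm{Diag}(\psi''(x),1)+\lambda'(F)\,\nabla F\,\nabla F^\top.$$
Both terms are positive semidefinite, and (4) follows from (V1), (V3) and (3). Near the origin, $\nabla f(z)=\lambda(F)\nabla F=o(\|z\|)$. So $\nabla^2f(0)=0$, and (4) shows that the Hessian is continuous there and globally bounded. Finally, $f$ is coercive and vanishes only at the origin. Hence $f\in\mathcal S_0$. ∎

### A.4 Proof of Lemma 3

We use the standard method of pulling back null sets, as in [16]. Write $h_z$ for the feedback at $z$. On $\Omega=\{(x,y,\alpha):x\ne0,\ \alpha>0\}$, each iteration applies one of the two $C^1$ maps
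$$T_0(z,\alpha)=\big(z,\ \alpha-\eta h_z'(\alpha)\big),\qquad T_1(z,\alpha)=\big(z-\alpha\nabla f(z),\ \alpha-\eta h_z'(\alpha)\big).$$

**Step 1: Both Jacobians are nonzero almost everywhere.** For the first map, $\det DT_0=1-\eta h_z''(\alpha)>0$.

Let $J=\det DT_1$. By symmetry, consider $x>0$, and put $\bar\alpha(z)=x/\partial_xf(z)>0$. The regions $0<\alpha<\bar\alpha(z)$ and $\alpha>\bar\alpha(z)$ are open and connected, and the graph separating them is null. In each region, both $z$ and its trial point have nonzero first coordinate, so $J$ is real-analytic there. An analytic function that is not identically zero on a connected open set has a null zero set. Since $J$ is continuous, it suffices to find one point of the separating graph where $J\ne0$.

Take $z=(x,0)$ and $\alpha=\bar\alpha(z)$. The trial point is the origin, where both $\nabla f$ and $\nabla^2f$ vanish. The last row of $DT_1$ is therefore $(0,0,1)$, and
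$$J=\det\big(I-\bar\alpha\nabla^2f(z)\big)=\Big(1-\frac{x\,\partial_x^2f(x,0)}{\partial_xf(x,0)}\Big)\Big(1-\frac{x}{\psi'(x)}\Big).$$
Convexity gives $\psi(x)\le x\psi'(x)$, so $\psi'(x)/x\le\chi(\psi(x))\to0$ as $x\downarrow0$. Thus the second factor is nonzero for all small $x$. If the first factor vanished for all small $x$, then $\partial_xf(x,0)=cx$ there for some $c>0$. This contradicts $\nabla^2f(0)=0$.

**Step 2: Pull back the axes.** By the inverse function theorem, $\Omega$ is covered, up to a null set, by countably many open sets on which $T_i$ is a diffeomorphism. Hence the preimage of a null set under $T_0$ or $T_1$ is null. The set $\{xy=0\}$ is null. By induction, so is the set of initializations that first reach it at iteration $k$. Taking the union over $k$ finishes the proof. ∎

### A.5 Proof of Lemma 4

**Step 1: Bound the stepsize.** Choose $k_0\ge2$ with $F_{k_0}\le\bar t$. We have $\delta_k-\delta_{k+1}\le\lambda_k(F_k-F_{k+1})$, and (3) gives $\|g_k\|^2\ge\lambda_k^2F_k\chi_k$. For $k\ge k_0$, it follows that
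$$d_k\le\frac{F_k-F_{k+1}}{F_k\lambda_k\chi_k}\le\int_{F_{k+1}}^{F_k}\frac{dt}{t\lambda(t)\chi(t)}.$$
On $[F_K,\bar t\,]$ we have $\lambda(t)\ge\lambda_K$ and $\chi(t)\ge\chi_K(t/F_K)^\theta$. Summing and applying Lemma 1, we obtain
$$\alpha_K^2\le\alpha_{k_0}^2+\frac{3\eta}{\theta\lambda_K\chi_K}.$$
Thus $a_k^2\chi_k=O(\lambda_k)$, and consequently $a_k\chi_k=O(\sqrt{\lambda_k\chi_k})\to0$.

**Step 2: Estimate a trial step.** Let $k$ be large and $0<a\le a_k$. Put $x^+=x_k-as_k$ and $\tau=\psi'(x^+)/s_k$. Since $0<s_k/x_k\le\chi(t_k)\le\chi_k$, the point $x^+$ lies between $0$ and $x_k$. On that interval, (V2) gives $\psi''=\frac12(t\chi)'\le2\chi_k$. Together with convexity of $\psi$, this shows that
$$1-a\chi_k\le\frac{x^+}{x_k}\le1,\qquad1-2a\chi_k\le\tau\le1,\qquad\tau as_k^2\le t_k-\psi(x^+)\le as_k^2.\tag{12}$$

**Step 3: Derive (5).** On an accepted step, (12) gives $t_{k+1}/t_k=1-(1+o(1))\,a_k\chi(t_k)$, where $a_k\chi(t_k)\to0$. By (V2),
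$$(t_k/t_{k+1})^\theta\le\chi(t_k)/\chi(t_{k+1})\le(t_k/t_{k+1})^3.$$
Subtract $1$ and divide by $\chi(t_k)$. The increment in (5) then lies between $(\theta-o(1))a_k$ and $(3+o(1))a_k$. ∎

### A.6 Proof of Lemma 5

Narrowness and Lemma 4 give
$$\chi_k=o(\varepsilon_k),\qquad a_k\chi_k=o(\varepsilon_k).\tag{13}$$
By (12), $|x_{k+1}|\ge(1-\varepsilon_k)|x_k|$ for large $k$. Since $x_k\ne0$ and $x_k\to0$, we get $\sum_k\varepsilon_k=\infty$.

For $0<a\le a_k$, let $F^+$ be the value of $F$ at $(x_k-as_k,(1-a)y_k)$, and put $\ell=\lambda(F^+)/\lambda_k$. By (V3), $\ell\ge\min\{1,F^+/F_k\}^\kappa$. Bernoulli's inequality and (12) give
$$1-\ell\le\kappa\,\frac{[F_k-F^+]_+}{F_k},\qquad[F_k-F^+]_+\le as_k^2+\tfrac12\big[1-(a-1)^2\big]_+\,y_k^2.\tag{14}$$
Recall from (3) that $s_k^2\le F_k\chi_k$. Hence $\ell\ge1-o(\varepsilon_k)$ whenever $a\ge2$ or $r_k\le1/4$.

Finally, put $\bar a=\min\{a_k,2\}$ and $\bar H=-h_k'(\bar a/\lambda_k)$. Then $\bar H$ is given by the first formula in (6), evaluated at the trial point for $\bar a$. Lemma 1 gives
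$$a_{k+1}\ge\min\{\ell_k,1\}\,(\bar a+\varepsilon_k\bar H).\tag{15}$$

**(a)** This follows from (6) and $H_k\le1$.

**(b)** A trial step with $a\le\min\{a_k,2\}$ increases neither $|x|$ nor $|y|$, so it does not increase $F$. If $a_k\le2-\gamma$, then $|a_k-1|\le1-\gamma a_k/2$. For large $k$ we also have $\tau_k^2\ge1-4a_k\chi_k\ge1-\gamma a_k/2$. The recursion for $r_k$ gives the claim.

**(c)** The trial step for $\bar a=2$ has $\ell\le1$ and $\tau\ge0$, so $\bar H\ge-1$. By (15),
$$a_{k+1}\ge(1-o(\varepsilon_k))(2-\varepsilon_k)\ge2-2\varepsilon_k.$$
The other two claims follow from $a_k-1\ge1\ge\tau_k>0$.

**(d)** Here $\bar H\ge(1-o(1))\,\frac{3/4-o(1)}{5/4}=\frac35-o(1)$ and $\ell_k\ge1-o(\varepsilon_k)$. Apply (15).

**(e)** Formula (6) gives $H_k\le-\ell_k\,\frac{r_k/2-1}{1+r_k}\le-\ell_k/5$. If $\ell_k\ge1$, the claim follows at once. Otherwise $a_{k+1}\le\ell_ka_k-\varepsilon_k\ell_k^2/5$. This expression is increasing in $\ell_k\in[0,1]$, so it is at most $a_k-\varepsilon_k/5$.

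**(f)** Acceptance and (12) give $\big((a_k-1)^2-1\big)y_k^2/2\le a_ks_k^2$. Equivalently, $(a_k-1)^2r_k\le r_k+2a_k$. Both claims follow. ∎

### A.7 Proof of Theorem 2

If $\chi/\lambda\to\infty$, Lemma 4 gives $a_k\to0$, and (4) proves the last statement. Assume from now on that the valley is narrow. Letters (a)–(f) refer to Lemma 5. Put
$$b_k=a_k-1,\qquad w_k=y_k^2/F_k,\qquad M_k=\log\max\{3,a_1,\dots,a_k\}\ge1.$$
By (3), $w_k\le r_k\chi_k$. We estimate each phase of the oscillation in terms of the nondecreasing sequence $M_k$, and then show that $M_k$ is bounded.

**Step 1: No phase lasts forever.** Fix $\gamma\in(0,1/4]$. Each of the following events occurs infinitely often.

- *The event $a_k>2-\gamma$.* Otherwise (b) gives $r_k\to0$, since $a_k\ge\varepsilon_k$ for $k\ge2$ and $\sum\varepsilon_k=\infty$. Then (d) raises $a_k$ by at least $\varepsilon_k/2$ at every late step, a contradiction.
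- *The event $r_k<4$.* Otherwise (e) brings $a_k$ below $3/2$ at arbitrarily late times. After such a time, (a) and (e) keep it below $7/4$. This contradicts the first item with $\gamma=1/4$.
- *The event $a_k<2$.* Otherwise $|y_k|$ is eventually nondecreasing by (c). This is impossible, because $y_k\ne0$ and $y_k\to0$.

**Step 2: Bound $r_k$ from above.** We prove that
$$w_k\to0,\qquad\varepsilon_k\log^+r_k=o(M_k).\tag{16}$$
Only indices with $r_k\ge4$ need attention. Let $j<k$ be the last index with $r_j<4$. By Step 1, $j\to\infty$ as $k\to\infty$. Iteration $j$ changes $r$, so it is accepted, and (f) gives $r_{j+1}\le8+4a_j$.

Let $I$ be the set of indices $j<i<k$ with $r_{i+1}>r_i$. These steps are accepted, and (b) and (f) give
$$7/4<a_i\le5/2,\qquad r_{i+1}\le(r_i+5)/\tau_i^2\qquad(i\in I).$$
If $a$ falls below $3/2$ during $(j,k]$, then (a) and (e) keep it below $7/4$ until time $k$. So (e) applies at every index between the first and last elements of $I$. The total decrease of $a$ between these two indices is less than $3/4$. Hence
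$$\sum_{i\in I}\varepsilon_i\le\tfrac{15}4+\varepsilon_j\le4.$$
It follows that $|I|\le4/\varepsilon_k$. By (12) and (13), $\tau_i^{-2}=1+o(\varepsilon_i)$, so also $\prod_{i\in I}\tau_i^{-2}\le2$. Therefore
$$r_k\le2\,(r_{j+1}+5|I|)\le16+8a_j+40/\varepsilon_k.$$
Since $\varepsilon_k\to0$, this proves the second part of (16). The first part follows from (13), because
$$w_k\le r_k\chi_k\le16\chi_k+8a_j\chi_j+40\chi_k/\varepsilon_k\to0.$$

We record one consequence. When $a_k\le2$, we have $H_k\ge-1$, and (14) gives $1-\ell_k\le\kappa(2\chi_k+w_k)\to0$. Together with (c), this shows that
$$a_{k+1}\ge\min\{a_k,2\}-o(1).\tag{17}$$

**Step 3: Bound $a_k$ from below.** We prove that
$$b_k>0\ \text{ for large }k,\qquad\log^+(1/b_k)=o(M_k).\tag{18}$$
Fix $\gamma\in(0,1/4]$ and suppose that $a_k\le2-\gamma$. Let $[j,k]$ be the longest interval ending at $k$ on which $a_i\le2-\gamma$. By Step 1, $j\to\infty$, and (17) gives $b_j\ge1-\gamma-o(1)$. By (b), all steps in this interval are accepted and $r_i$ is nonincreasing on it.

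Let $m$ be the first index in $[j,k]$ with $r_m\le1/4$, or let $m=k$ if there is none. By (d), $b_k\ge b_m$.

Consider an index $j\le i<m$ with $b_i>0$. Then $s_i^2\le4y_i^2$, so (14) gives $F_{i+1}\ge(1-9w_i)F_i$ and $1-\ell_i\le9\kappa w_i$. Formula (6) gives $H_i\ge-b_i$. For large $j$, we conclude that
$$b_{i+1}\ge(1-\varepsilon_j)b_i-18\kappa w_i,\qquad w_{i+1}\le\frac{(1-\gamma)^2}{1-9w_i}\,w_i\le(1-\gamma)w_i.$$
Define $B_i=b_i-36\kappa w_i/\gamma$. Once $\varepsilon_j\le\gamma/2$, these two inequalities imply
$$B_{i+1}\ge(1-\varepsilon_j)b_i-\Big(1-\frac\gamma2\Big)\frac{36\kappa w_i}\gamma\ge(1-\varepsilon_j)B_i.$$
By (16), $B_j\ge1-2\gamma$ for large $j$. Induction now gives
$$b_i\ge B_i\ge(1-2\gamma)(1-\varepsilon_j)^{i-j}>0\qquad(j\le i\le m).$$

In particular, $a_i>1$ on this range, so (b) gives $r_{i+1}\le e^{-\gamma/2}r_i$. Hence
$$m-j\le1+\frac2\gamma\log^+(4r_j).$$
By (16), $\varepsilon_j(m-j)=o(M_k)$. We obtain $b_k\ge(1-2\gamma)e^{-o(M_k)}$. This bound also holds when $a_k>2-\gamma$. Since $\gamma$ is arbitrary and $M_k\ge1$, (18) follows.

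**Step 4: Bound $r_k$ from below.** We prove that
$$\varepsilon_k\log^+(1/r_k)=o(M_k).\tag{19}$$
Fix $\mu>0$. By (18), choose $N$ so large that Lemma 5 applies and $b_i\ge e^{-\mu M_i}$ for all $i\ge N$. For $N\le i<k$ we then have $r_{i+1}\ge e^{-2\mu M_k}r_i$. By (c), $r$ can decrease only when $a_i<2$.

Suppose that $r_k\le1/4$. Let $[j,k]\subseteq[N,k]$ be the longest interval ending at $k$ on which $r_i\le1/4$. Either $j=N$ or $r_{j-1}>1/4$, so
$$r_j\ge\min\{r_N,\ e^{-2\mu M_k}/4\}.$$
On this interval, $a$ starts above $1$. By (d), it rises by at least $\varepsilon_k/2$ per step until it reaches $2$, and it then stays at least $2$. So $r$ decreases on at most $1+2/\varepsilon_k\le3/\varepsilon_k$ steps. Consequently,
$$\varepsilon_k\log(1/r_k)\le\varepsilon_k\log(1/r_j)+6\mu M_k\le7\mu M_k$$
for large $k$. This proves (19).

**Step 5: Bound $a_k$ from above.** Fix $\gamma\in(0,1/4]$ and suppose that $a_k>2+\gamma$. Let $[j,k]$ be the longest interval ending at $k$ on which $a_i>2+\gamma$. By Step 1, $j\to\infty$, and (a) gives $a_j\le2+\gamma+o(1)$. By (c), $r_i$ is nondecreasing on the interval.

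If $j\le i<k$ and $a_{i+1}>a_i$, then $H_i>0$. Such a step is accepted by Lemma 1. It has $r_i<1$ by (6), and it multiplies $r_i$ by at least $(1+\gamma)^2$. The number of such steps is therefore at most
$$1+\frac{\log^+(1/r_j)}{2\log(1+\gamma)}.$$
Each of them raises $a$ by at most $\varepsilon_j$. By (19), $a_k\le2+\gamma+o(M_k)$. Since $\gamma$ is arbitrary,
$$[a_k-2]_+=o(M_k).\tag{20}$$

**Step 6: Close the estimates.** If $(a_k)$ were unbounded, there would be a subsequence with $a_k\to\infty$ and $M_k=\log a_k$. This contradicts (20). So $M_k$ is bounded, and (18) and (20) give $a_k\to2$.

By (3), (4) and (16),
$$1\le\|\nabla^2f(z_k)\|/\lambda_k\le1+\kappa(\chi_k+w_k)\to1.$$
Hence $\alpha_k\|\nabla^2f(z_k)\|\to2$.

**Step 7: Derive the rate.** A late null step has $a_k>2$ by (b). By (12), it satisfies $a_k(a_k-2)y_k^2/2>\tau_ka_ks_k^2$. Hence $r_k>2\tau_k/(a_k-2)\ge4$ for large $k$, and (e) shows that the step lowers $\alpha$ by at least $\eta/5$.

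An accepted step raises $\alpha$ by at most $\eta$, and $\alpha$ stays positive. So at least $K/6-O(1)$ of the first $K$ steps are accepted. Summing (5) and using $a_k\to2$, we get
$$(\theta/6-o(1))\,K\le1/\chi(t_K)\le(8+o(1))\,K.$$
Finally, $t_K/F_K=1-w_K/2\to1$, so (V2) gives $\chi(F_K)/\chi(t_K)\to1$. This proves (7). ∎

### A.8 Proof of Theorem 3

Put $\beta=p/(1-p)$, so that $\nu(1+\beta)=q(p)$. Choose integers $1\le K_1<K_2<\cdots$ with $\omega_{K_j}\le32^{-j(1+\beta)}$, and set
$$u_j=8^{-j}K_j^{-\nu},\qquad\sigma_j=\log(1/u_j).$$

**Step 1: Construct $\psi$.** Define
$$V(\sigma)=2e^{-\sigma/2}+\sum_{j\ge1}\frac{2^{-j}}{1+(\sigma-\sigma_j)^2/j^2}.$$
The series converges uniformly on the complex strip $|\operatorname{Im}\sigma|\le1/2$. So $V$ is real-analytic and can be differentiated term by term.

The logarithmic derivative of the $j$th summand has absolute value at most $1/j$, and it tends to $0$ as $\sigma\to+\infty$. The first summand gives $V(\sigma)\ge c/\sigma^2$ for large $\sigma$, so the exponential term is $o(V)$. Therefore
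$$|V'|\le V\ \text{ on }\mathbb R,\qquad V'(\sigma)/V(\sigma)\to0\ \text{ as }\sigma\to+\infty.$$

Let $X(t)=\int_{\log(1/t)}^\infty V(\sigma)\,d\sigma$, which is finite because $\sum_jj2^{-j}<\infty$. This function is analytic on $(0,\infty)$, with $X'>0$, $X(0+)=0$ and $X(t)\ge4\sqrt t$. Define $\psi(x)=X^{-1}(|x|)$ and $\psi(0)=0$. For $x>0$, with $t=\psi(x)$ and $V,V'$ evaluated at $\log(1/t)$, we have
$$\psi'=\frac tV,\qquad\chi=\frac t{V^2}\le\frac14,\qquad\psi''=\chi\Big(1+\frac{V'}V\Big)\in\Big[0,\frac12\Big],\qquad\frac{t\chi'}{\chi}=1+\frac{2V'}V.$$
As $t\downarrow0$, we get $\chi(t)=O(t\log^4(1/t))$ and $t\chi'/\chi\to1$. In particular, $\psi'$ and $\psi''$ tend to zero at the origin, so $\psi\in C^2(\mathbb R)$. Conditions (V1) and (V2) hold. Since $V(\sigma_j)\ge2^{-j}$, we also have
$$\chi(u_j)\le4^ju_j=2^{-j}K_j^{-\nu}.\tag{21}$$

**Step 2: Construct $\lambda$.** For $p>0$, take $\lambda(t)=(t/(1+t))^\beta$. Condition (V3) holds with $\kappa=\max\{1,\beta\}$. Near zero, $\phi(t)\sim t^{1+\beta}/(1+\beta)$, and $(1+\beta)p=\beta$. Since $\lambda$ is bounded, it follows that $\lambda\le C\phi^p$ everywhere. By (4), $f\in\mathcal S_p$. If $p<1/2$, then $\beta<1$ and the valley is narrow.

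For $p=0$, take
$$\lambda(t)=\sqrt{\frac t{1+t}}+\sum_{j\ge1}2^{-j}\frac t{t+u_j}.$$
The series converges uniformly on $\operatorname{Re}t\ge0$, and each term satisfies (V3) with $\kappa=1$. So $\lambda$ satisfies (V3). The square root makes the valley narrow. Moreover, $\lambda(u_j)\ge2^{-j-1}$, and $\phi(t)\ge t\lambda(t)/2$ because $\lambda$ is concave.

In both cases there is $c>0$ such that
$$\phi(u_j)\ge c\,16^{-j(1+\beta)}K_j^{-q(p)}\qquad\text{for all }j.\tag{22}$$

**Step 3: Compare the scales.** The function $f$ depends only on $p$ and $(\omega_K)$. Fix $\eta\in(0,1/L)$. By Lemma 3, almost every initialization gives a generic run, and every generic run satisfies (8).

Comparing (8) with (21) shows that $\chi(t_{K_j})>\chi(u_j)$ for large $j$. Both arguments tend to zero, and $\chi$ is increasing near zero, so $t_{K_j}>u_j$. Hence $\delta_{K_j}\ge\phi(u_j)$, and (22) gives
$$\frac{K_j^{q(p)}\,\delta_{K_j}}{\omega_{K_j}}\ge c\,2^{j(1+\beta)}\to\infty.\qquad∎$$

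## B Proof of results in Section 3

### B.1 Proof of Corollary 1

**Step 1: Check the assumptions.** Here $\psi(x)=\frac12x^2e^{-1/|x|}$. For $x>0$ and $t=\psi(x)$,
$$\psi'(x)=\Big(x+\frac12\Big)e^{-1/x},\qquad\psi''(x)=\Big(1+\frac1x+\frac1{2x^2}\Big)e^{-1/x}\in(0,1),$$
$$\chi(t)=t\Big(\frac2x+\frac1{x^2}\Big)^2,\qquad\frac{t\chi'(t)}{\chi(t)}=\frac{2\psi\psi''}{(\psi')^2}-1=\frac1{(1+2x)^2}.$$
Thus (V1) holds, and (V2) holds with $\theta=1/2$. Since $\log(1/t)\sim1/x$, we have $\chi(t)\sim t\log^4(1/t)$ as $t\downarrow0$.

For $p>0$, Step 2 of Appendix A.8 verifies (V3) and $f_p\in\mathcal S_p$, and it gives $\phi(t)\sim(1-p)\,t^{1/(1-p)}$. For $p=0$, we have $t\lambda'/\lambda=\lambda/(1+et)\le1$, so (V3) holds, and $\phi(t)\sim t/\log(1/t)$. The valley is narrow whenever $p<1/2$.

**Step 2: Invert the bounds.** By Lemma 3, it suffices to consider generic runs. For $p<1/2$, (7) gives $F_K=\Theta(1/(K\log^4K))$ with absolute constants. Applying $\phi$ gives the first two rows of the table.

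For $p\ge1/2$, (8) gives $t_K=\Omega(K^{-(2-2p)}/\log^4K)$. The inequality $f_p(z_K)\ge\phi(t_K)$ then gives the lower bound in the last row. The upper bound is Theorem 1. ∎
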